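# Finding dissimilar explanations among the m best: Complexity for every network structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding one of the $m$ most probable explanations in a Bayesian network is known to be intractable for constant $m$, also when it has to differ from the best explanation. We determine the complexity of finding one of the $m$ best for every $m$ and every network structure, up to polylogarithmic factors in the exponent. Suppose that the $m$ best form a fraction $2^{-t}$ of all explanations. Two widths matter: the treewidth of the hidden part, and the largest treewidth of a $t$-vertex subgraph once the hidden variables are summed out. A randomized algorithm, exponential only in these widths times a polylogarithmic factor, samples from the $m$ best, almost uniformly in the absence of ties. It thereby finds mutually dissimilar explanations whenever $m$ sufficiently exceeds the size of a Hamming ball. Conversely, every structure, equipped with evidence nodes and polynomially many values per variable, encodes 3SAT instances whose size matches these widths up to a polylogarithmic factor.

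## 1 Introduction

The Partial MAP problem asks for the most probable joint value of a set of explanation variables, given evidence, with the remaining variables summed out. It is $\mathsf{NP^{PP}}$-hard in general and $\mathsf{NP}$-hard on polytrees [21]. One may settle for a *rank-approximation*, that is, any of the $m$ most probable explanations. One may also want several of these that differ substantially from each other and from the best one.

For constant $m$ neither relaxation helps. Kwisthout showed that rank-approximation requires small treewidth under the Exponential Time Hypothesis [16]. He also showed that it stays $\mathsf{NP^{PP}}$-hard when the answer must be similar, or dissimilar, to the MAP explanation, and asked what happens in restricted structures [17]. These results leave two questions open:

1. How does the complexity decrease as $m$ grows, and which feature of the network governs the decrease?
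2. Are similar and dissimilar explanations still equally hard to find when $m$ is large?

Let $\Omega$ be the set of explanations and let $m\ge|\Omega|/2^t$. Taking the best of $O(2^t)$ random explanations ignores the structure. Solving the problem exactly ignores $m$. We show that the right quantity is $w_t$, the largest treewidth of a subgraph on at most $t$ explanation variables after the hidden variables have been summed out. For example, $w_t=O(\sqrt t)$ in planar graphs and $w_t=O(t^{2/3})$ in three-dimensional grids, however large they are.

Let $w_I$ be the treewidth of the hidden part, $n$ the number of unobserved variables, and $N$ the input size. We sample from the $m$ best in randomized time $N^{O(w_I+(w_t+1)\log^2n)}$, with no restriction on degrees, cardinalities or probabilities. We also show that on every structure, with evidence nodes and polynomial cardinalities allowed, finding one of the $m$ best is as hard as 3SAT with $\Omega((w_I+w_t)/\log^2n)$ clauses. As for the second question, at any fixed distance dissimilar explanations become easier as $m$ grows, while similar ones remain as hard as the MAP explanation.

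In combinatorial optimization, rank guarantees are studied as domination analysis [1]. Our algorithm is a cutset sampler [3] in which the cutset itself is random. Such cutsets go back to Baker [2] and have been used to approximate the *value* of MAP assignments [11]. Dvořák studied them as fractional treewidth-fragility, and obtained them with logarithmic losses when subgraphs of all sizes have strongly sublinear separators [9, 10]. We show that they give rank guarantees, and that in every graph they exist, with nearly optimal parameters, under a hypothesis on the $t$-vertex subgraphs alone. The proof uses flow-cut duality [19], in the spirit of earlier alternatives between cuts and short connections [22, 14]. The lower bound adapts the flow embeddings of Marx [20]. Structural lower bounds for exact inference appear in [5].

Section 2 fixes notation. Section 3 proves the two bounds and then applies them to similar and dissimilar explanations. Section 4 concludes.

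## 2 Preliminaries

The variables of a Bayesian network are partitioned into explanation variables $\mathbf H$, hidden variables $\mathbf I$, and evidence variables with observed value $\mathbf e$, where $\Pr(\mathbf e)>0$. The conditional probability tables (CPTs) are explicit and rational, and the input has length $N$. There are $n\ge2$ unobserved variables, each with between $2$ and $L$ values. Logarithms are binary, and $\Lambda=\lceil\log n\rceil$.

For $X\subseteq\mathbf H$, let $\Omega_X$ be the set of joint values of $X$. An *explanation* is an element of $\Omega=\Omega_{\mathbf H}$. We write $\mathbf h^*$ for the lexicographically first MAP explanation. We write $V_d$ for the number of explanations at Hamming distance less than $d$ from a given one.

**Definition 1 (rank).** The *rank* of an explanation is one plus the number of explanations with strictly larger posterior probability. A *$\gamma$-sampler for the $m$ best* is a randomized procedure that outputs only explanations of rank at most $m$, each with probability at most $(1+\gamma)/m$.

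Without ties, the output of a $\gamma$-sampler is within total variation distance $\gamma$ of uniform on the $m$ best.

The *structure* of the network is the graph $G$ on $\mathbf H\cup\mathbf I$, together with this partition, in which two variables are adjacent if they occur in a common CPT. A *hidden component* is a component of $G[\mathbf I]$. We assume that each has a neighbour in $\mathbf H$, since the others contribute only a constant factor. The graph $G_{\mathbf H}$ is obtained from $G[\mathbf H]$ by making the neighbours of each hidden component into a clique.

**Definition 2 (widths).** For a graph $K$ and an integer $t\ge1$, let $\mathrm{tw}_t(K)$ be the largest treewidth of a subgraph with at most $t$ vertices. We put $w_t=\mathrm{tw}_t(G_{\mathbf H})$ and $w_I=\mathrm{tw}(G[\mathbf I])$, with $w_I=0$ if $\mathbf I$ is empty.

**Definition 3 (random cutset).** An *$(\varepsilon,b)$-cutset* of $K$ is a random vertex set $X$, given with a tree decomposition of $K-X$ of width at most $b$, such that every vertex lies in $X$ with probability at most $\varepsilon$.

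We use the following known facts.

- A tree decomposition of width $O(\mathrm{tw}(K))$ can be found in time $2^{O(\mathrm{tw}(K))}\mathrm{poly}(|K|)$, and every clique lies in a bag [7].
- There is $\alpha>0$ such that for every even $r\ge4$ some cubic graph on $r$ vertices has treewidth at least $\alpha r$ [13].
- A sum of independent indicator variables with mean at most $R/6$ is at least $R$ with probability at most $2^{-R}$ (Chernoff).

Running times of randomized procedures are expected times. "With high probability" means that the failure probability can be made $2^{-N}$ at polynomial extra cost.

## 3 Main results

We study the two problems of [17], but with $1\le m\le|\Omega|$ given in binary as part of the input.

**$d$-Dissimilar Partial MAP**
**Instance:** A network with $\mathbf H$, $\mathbf I$ and $\mathbf e$ as above, and an integer $m$.
**Output:** An explanation of rank at most $m$ at distance at least $d$ from $\mathbf h^*$, or $\emptyset$ if there is none.

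**$d$-Similar Partial MAP**
**Instance:** As above.
**Output:** An explanation of rank at most $m$ at distance at most $d$ from $\mathbf h^*$.

Our results on both follow from two theorems.

**Theorem 1.** *Fix $\gamma>0$. For every network and every $m\ge|\Omega|/2^t$, a $\gamma$-sampler for the $m$ best can be constructed with high probability. The construction and each sample take time*
$$N^{O(w_I+(w_t+1)\log^2n)}.$$

**Theorem 2.** *There are a constant $c_0>0$ and a randomized polynomial-time algorithm with the following property. It is given any structure $G$, an integer $t\ge1$, and a 3CNF formula $\phi$ with at most $c_0\max(w_I,w_t)/\log^2n$ clauses. It builds a network with structure $G$, indegree at most 2 and $L\le\mathrm{poly}(n)$. From any explanation of rank at most $m=\lceil|\Omega|/2^t\rceil$ in this network, one can decide in polynomial time whether $\phi$ is satisfiable.*

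We first show that a random cutset yields a sampler. We then give a procedure that finds either a random cutset or a flow along short paths. The first outcome leads to Theorem 1 and the second to Theorem 2.

### 3.1 Sampling through a random cutset

Multiply each CPT by a common denominator of its entries. The posterior of $\mathbf h$ is then proportional to an integer *score* $\sigma(\mathbf h)\ge0$ with $\mathrm{poly}(N)$ bits. The first lemma combines the rounding used to count knapsack solutions [12] with the usual reduction from sampling to counting [15].

**Lemma 1.** *Fix $\gamma\in(0,1)$. Suppose we are given $X\subseteq\mathbf H$, a tree decomposition of $G_{\mathbf H}-X$ of width $b$, a value $\mathbf x\in\Omega_X$ and an integer $\theta$. Let $c$ be the number of extensions of $\mathbf x$ with score at least $\theta$. In time $L^{O(w_I+b)}\mathrm{poly}(N)$ we can compute $\hat c$ with $c/(1+\gamma)\le\hat c\le c$. If $c>0$, we can also draw one of these extensions, each with probability at most $(1+\gamma)/c$.*

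*Proof.* Substitute $\mathbf x$ and $\mathbf e$ into the CPTs. Each CPT involves at most one hidden component. The neighbours of that component outside $X$ form a clique of $G_{\mathbf H}-X$, so there are at most $b+1$ of them. For each of their joint values, sum out the component by variable elimination. The score is now a product of integer tables whose scopes lie in bags.

Eliminate the remaining variables along the decomposition, using multisets in place of numbers. A table entry starts as a singleton. Addition is multiset union, and multiplication forms all pairwise products. The result is the multiset of scores of all extensions. The computation consists of $q=O(N)$ operations, each of which multiplies two tables or sums out one variable. Every table is used once.

We store multisets as values with multiplicities, and compress them after every operation. Put $\eta=\gamma/(2n)$ and $\kappa=\eta/(2q)$. Sort the multiset in decreasing order and mark the positions $p_1=1$ and $p_{j+1}=\lfloor(1+\kappa)p_j\rfloor+1$. Lower each element to the value at the first mark at or after its position, and discard the elements after the last mark. This leaves $O(\kappa^{-1}\log|\Omega|)$ distinct values.

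Call the number of elements at or above a threshold a *tail count*. Compression increases no tail count. A tail count $p$ with $p_j\le p<p_{j+1}$ remains at least $p_j\ge p/(1+\kappa)$.

Suppose all tail counts of two multisets are underestimated by factors at most $\rho$ and $\rho'$. Then those of their union are underestimated by at most $\max(\rho,\rho')$. Those of their product are underestimated by at most $\rho\rho'$, because fixing one factor turns a threshold on the product into a threshold on the other factor. The final error is therefore at most $(1+\kappa)^q\le1+\eta$.

To draw an extension, fix the variables one at a time, choosing each value with probability proportional to its estimated number of completions. Each choice has at most $1+\eta$ times its probability under the uniform distribution, and $(1+\eta)^n\le1+\gamma$. ∎

The next lemma rests on a simple observation. Membership in the $m$ best carries at most $t$ bits of information about an explanation, and a random cutset receives only $\varepsilon t$ of them on average. Its values can therefore be guessed.

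**Lemma 2.** *Fix $\gamma>0$, let $m\ge|\Omega|/2^t$, and suppose we can draw an $(\varepsilon,b)$-cutset of $G_{\mathbf H}$. Then a $\gamma$-sampler for the $m$ best can be constructed with high probability. The construction and each sample take $2^{O(\varepsilon t)}L^{O(w_I+b)}\mathrm{poly}(N)$ steps and cutset draws.*

*Proof.* We assume $\gamma\le1/5$ and construct a $10\gamma$-sampler. Put $J=\lceil(\varepsilon t+1)/\gamma\rceil$. A *trial* with threshold $\theta$ has three steps.

1. Draw the cutset $X$ and a uniform $\mathbf x\in\Omega_X$, and compute $\hat c$ by Lemma 1.
2. Accept with probability $\min\{1,\ \hat c\,|\Omega_X|/(2^Jm)\}$.
3. On acceptance, output an extension of $\mathbf x$ drawn by Lemma 1.

For each $X$, a given explanation is output with probability at most
$$\frac1{|\Omega_X|}\cdot\frac{\hat c\,|\Omega_X|}{2^Jm}\cdot\frac{1+\gamma}{c}\le\frac{1+\gamma}{2^Jm}.\tag{1}$$
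Let $\pi(\theta)$ be the probability of acceptance, and let $\theta_m$ be the $m$-th largest score, counted with multiplicity. We claim that
$$\pi(\theta)\ge(1-2\gamma)2^{-J}\qquad\text{for all }\theta\le\theta_m.\tag{2}$$

The argument is that of Shearer's entropy inequality [6]. Fix a set $A$ of $m$ most probable explanations, and let $Y$ be uniform on $A$. Order $\mathbf H$ arbitrarily and put
$$\delta_v=\log|\Omega_{\{v\}}|-\mathrm{Ent}(Y_v\mid Y_{<v})\ge0,$$
where $\mathrm{Ent}$ is Shannon entropy. By the chain rule, $\sum_v\delta_v=\log(|\Omega|/m)\le t$. Since conditioning does not increase entropy,
$$\mathrm{Ent}(Y_X)\ge\log|\Omega_X|-\sum_{v\in X}\delta_v$$
for every fixed $X$.

Let $A_{\mathbf x}$ be the set of extensions of $\mathbf x$ in $A$. Call $\mathbf x\in\Omega_X$ *heavy* if $|A_{\mathbf x}|>2^Jm/|\Omega_X|$. There are fewer than $2^{-J}|\Omega_X|$ heavy values. If $\beta_X$ is the probability that $Y_X$ is heavy, conditioning on this event gives
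$$\mathrm{Ent}(Y_X)\le1+\log|\Omega_X|-\beta_XJ.$$
Combining the two bounds and averaging over $X$, we get $\mathbb E\beta_X\le(1+\varepsilon t)/J\le\gamma$. For $\theta\le\theta_m$ we have $c\ge|A_{\mathbf x}|$, and so
$$\pi(\theta)\ge\frac1{1+\gamma}\,\mathbb E_X\sum_{\mathbf x\text{ not heavy}}\frac{|A_{\mathbf x}|}{2^Jm}\ge\frac{1-\gamma}{1+\gamma}\,2^{-J}.$$
This proves (2).

Using $2^J\mathrm{poly}(N)$ trials we can test a threshold so that, with high probability, it passes if $\pi(\theta)\ge(1-2\gamma)2^{-J}$ and fails if $\pi(\theta)\le(1-3\gamma)2^{-J}$. Threshold $0$ passes, and a threshold above all scores fails. Binary search therefore finds, with polynomially many tests, an integer $\theta$ that passes while $\theta+1$ fails.

By (2) we have $\theta\ge\theta_m$, so every output of a trial with threshold $\theta$ has rank at most $m$. The sampler repeats this trial until it accepts. By (1), each explanation is output with probability at most $(1+\gamma)/((1-3\gamma)m)\le(1+10\gamma)/m$. ∎

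### 3.2 A cutset or a short flow

In this subsection $K$ is any graph with at most $n$ vertices, and $t,r\ge1$ are integers. Put $\ell=t/(36r)$.

An *$r$-flow* on a nonempty vertex set $U$ is a random triple $(u,v,P)$. The pair $(u,v)$ is uniform on $U\times U$, and $P$ is either empty or the vertex set of a $u$–$v$ path in $K[U]$. We require
$$\Pr[P=\emptyset]\le\tfrac1{12},\qquad\mathbb E|P|\le\ell,\qquad\Pr[x\in P]\le\Lambda/r\ \text{ for all }x.\tag{3}$$

**Lemma 3.** *There are a constant $c_1$ and a randomized polynomial-time procedure $\mathrm{Split}(r)$ that either finds an $r$-flow, or returns a set $X$ with a tree decomposition of $K-X$ of width at most $c_1r\Lambda$. For every vertex $x$, the probability that it returns a set containing $x$ is at most $c_1r\Lambda^2/t$.*

*Proof.* We describe a recursive call on a set $U$, starting with $U=V(K)$. The conditions (3) form a multicommodity flow program of polynomial size. If it is feasible, the whole procedure stops and reports a flow.

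Otherwise, linear programming duality gives multipliers $a,z,y(x)\ge0$ for the three kinds of constraints, with
$$\mathbb E_{u,v}\min\Big\{a,\ \min_{P:\,u\to v}\sum_{x\in P}(y(x)+z)\Big\}>\frac a{12}+z\ell+\frac\Lambda r\sum_xy(x).$$
The left side is at most $a$. Hence $a>0$, and after scaling to $a=1$ we have $z\le1/\ell$ and $\sum_xy(x)\le r/\Lambda$.

Give vertex $x$ the length $\lambda(x)=y(x)+1/\ell$. Let $D(u,v)$ be the least length of a $u$–$v$ path in $K[U]$, counting both ends. Then
$$\mathbb E_{u,v}\min\{1,D(u,v)\}\ge1/12.\tag{4}$$

We now apply a vertex version of the random partition of [4]. Draw $R$ uniformly from $[0,1/48]$, and independently order $U$ at random. Say that $u$ *reaches* $x$ if $D(u,x)-\lambda(x)\le R$. Every vertex reaches itself. The *centre* of $x$ is the first $u$ that reaches $x$. Delete $x$ if its centre $u$ has $D(u,x)>R$.

*The remaining components are smaller.* If $x$ survives, its centre reaches every neighbour of $x$. Adjacent survivors therefore have the same centre. Thus $D\le2R\le1/24$ within each remaining component. If a component contains a fraction $f$ of $U$, then (4) gives $1/12\le f^2/24+1-f^2$. Hence $f^2\le22/23$.

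*Few vertices are deleted.* List the vertices $u$ by increasing $D(u,x)$. For the $j$-th one to be the centre of $x$ and delete it, $R$ must lie in an interval of length $\lambda(x)$. That vertex must also precede the first $j-1$ in the random order, since they too reach $x$. So $x$ is deleted with probability at most $\sum_j48\lambda(x)/j\le96\Lambda\lambda(x)$.

Let $S$ be the set of deleted vertices with $y(x)\ge1/\ell$. These have $\lambda(x)\le2y(x)$, so $\mathbb E|S|\le192r$. Repeat the partition until $|S|\le384r$, which at most doubles the probability of any event. Put the other deleted vertices into $X$. They have $\lambda(x)\le2/\ell$, so this call puts any given vertex into $X$ with probability at most $384\Lambda/\ell=O(r\Lambda/t)$. Recurse on the remaining components.

The recursion has depth $O(\Lambda)$, which gives the probability bound. Assign to each call the bag consisting of its own set $S$ and those of its ancestors. The ends of an edge of $K-X$ stay in the same call until one of them enters $S$. The other enters $S$ in that call or in a descendant. These bags therefore form a tree decomposition of $K-X$, of width $O(r\Lambda)$. ∎

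**Lemma 4.** *Suppose we are given an $r$-flow in $K$, and a graph $F$ with at most $r$ vertices and maximum degree at most 3. In randomized polynomial time we can find a map $\tau:V(F)\to V(K)$ and, for each edge $e=ij$ of $F$, a connected set $W_e\subseteq V(K)$ containing $\tau(i)$ and $\tau(j)$, such that*

- *$\sum_e|W_e|\le t$, and*
- *every vertex of $K$ lies in at most $90\Lambda$ of the sets $W_e$.*

*Proof.* Let $U'$ consist of those $u\in U$ with $\Pr[P=\emptyset\mid u]\le1/4$. By Markov's inequality, $|U'|\ge2|U|/3$. Choose the vertices $\tau(i)$ independently and uniformly from $U'$.

For each edge $e=ij$, draw a uniform $v\in U$, and draw paths from the flow for the pairs $(\tau(i),v)$ and $(\tau(j),v)$. Repeat until both are nonempty; each attempt succeeds with probability at least $1/2$. Let $W_e$ be their union.

The repetition, the use of two paths and the restriction to $U'$ cost factors of $2$, $2$ and $3/2$. Hence $\Pr[x\in W_e]\le6\Pr[x\in P]$ for every $x$. As $F$ has at most $3r/2$ edges, $\mathbb E\sum_e|W_e|\le9r\ell=t/4$. So the first property fails with probability at most $1/4$.

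Partition the edges of $F$ into five matchings. Within one matching the sets $W_e$ are independent, and the expected number containing $x$ is at most $(r/2)(6\Lambda/r)=3\Lambda$. By the Chernoff bound, the second property fails with probability at most $5n2^{-18\Lambda}\le1/4$. Repeat the construction until both hold. ∎

Together these lemmas characterize random cutsets up to logarithmic factors.

**Theorem 3.** *Let $w=\mathrm{tw}_t(K)$. Then $K$ has an $(\varepsilon,b)$-cutset with*
$$\varepsilon t=O((w+1)\log^3n)\qquad\text{and}\qquad b=O((w+1)\log^2n).$$
*A polynomial-time procedure that draws it can be found in polynomial time with high probability, without knowing $w$. Conversely, every $(\varepsilon,b)$-cutset satisfies $\varepsilon t+b\ge w$.*

*Proof.* Suppose an $r$-flow exists, with $r\ge4$ even. Apply Lemma 4 to a cubic graph $F$ on $r$ vertices with treewidth at least $\alpha r$. The union of the sets $W_e$ has at most $t$ vertices, so the subgraph it induces has a tree decomposition of width at most $w$.

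For $i\in V(F)$ let $B_i=\bigcup_{e\ni i}W_e$. Each $B_i$ is connected, and $B_i$ meets $B_j$ whenever $ij$ is an edge. Replacing each vertex $x$ in each bag by $\{i:x\in B_i\}$ therefore gives a tree decomposition of $F$. Consequently $\alpha r\le180\Lambda(w+1)$.

Now try $r=4,8,16,\dots$, running $\mathrm{Split}(r)$ polynomially many times for each value. Stop at the first $r$ for which no run finds a flow. By the above, $r=O((w+1)\Lambda)$. With high probability, this $r$ is one for which $\mathrm{Split}(r)$ returns a set with probability at least $1/2$. Running it until it does so gives a $(2c_1r\Lambda^2/t,\ c_1r\Lambda)$-cutset.

For the converse, let $T$ have at most $t$ vertices and induce treewidth $w$. Deleting a vertex lowers treewidth by at most one, so $w\le|X\cap T|+b$. Take expectations. ∎

*Proof of Theorem 1.* Apply Theorem 3 to $G_{\mathbf H}$, and then Lemma 2. The time is
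$$2^{O((w_t+1)\log^3n)}\,L^{O(w_I+(w_t+1)\log^2n)}\,\mathrm{poly}(N),$$
and $n,L\le N$. ∎

When $G_{\mathbf H}$ excludes a minor, the factors $\log n$ can be removed.

**Corollary 1.** *If $G_{\mathbf H}$ excludes a fixed minor, for instance if it is planar, then Theorem 1 holds with time $2^{O(\sqrt{t\log L})}L^{O(w_I)}\mathrm{poly}(N)$.*

*Proof.* For every $j\ge1$, the vertices of such a graph can be partitioned in polynomial time into $j+1$ classes, any $j$ of which induce treewidth $O(j)$ [8]. A random class is thus a $(1/(j+1),O(j))$-cutset. Apply Lemma 2 with $j=\lceil\sqrt{t/\log L}\,\rceil$. ∎

### 3.3 Hardness on every structure

As in [17], we use free bits to multiply the number of optimal explanations. Lemma 4 lets us place the hard instance inside a prescribed structure while constraining only $t$ bits.

*Proof of Theorem 2.* Replace the occurrences of each variable of $\phi$ by copies linked in a cycle of implications. The variable–clause incidence graph $F$ then has maximum degree at most 3 and no isolated vertices. Its number $r$ of vertices is linear in the original number of clauses. Choose $c_0$ so that $r\le w/(4c_1\Lambda^2)$, where $w=\max(w_I,w_t)$.

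Run $\mathrm{Split}(r)$ on $G_{\mathbf H}$ with parameter $t$, and on each hidden component $C$ with parameter $|C|$. In one of these graphs there is a set $T$, of size at most the parameter, that induces treewidth $w$. If Split returns a set $X$ there, then
$$|X\cap T|\ge w-c_1r\Lambda\ge3w/4.$$
By Lemma 3 the expectation of $|X\cap T|$, counted as zero when a flow is found, is at most $c_1r\Lambda^2\le w/4$. So a flow is found with probability at least $2/3$. Repeat until one of the graphs yields a flow, and embed $F$ in that graph by Lemma 4.

Give each vertex $x$ of that graph one bit for every edge $e$ of $F$ with $x\in W_e$, called its $e$-bit. We impose two kinds of constraints.

- *Edge constraints.* Adjacent vertices of $W_e$ have equal $e$-bits.
- *Vertex constraints.* For a variable $i$ of the formula, the $e$-bits at $\tau(i)$ with $e\ni i$ are equal. For a clause $j$, the $e$-bits at $\tau(j)$ with $e\ni j$ satisfy the clause.

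Since each $W_e$ is connected, the solutions of these constraints correspond to the satisfying assignments of the formula. Each vertex has at most $90\Lambda$ bits, and hence polynomially many values.

We describe the network by factors with values in $[0,1]$ on the vertices and edges of $G$; unspecified factors equal 1. Every unobserved variable is a root with a uniform prior. Every factor is realized by a binary child, observed to be true, whose probability of being true is the value of the factor. This network has structure $G$ and indegree at most 2.

*Case 1: the flow lies in $G_{\mathbf H}$.* Give each explanation variable one additional, unconstrained bit. A violated vertex constraint contributes a factor $1/2$, and so does a violated constraint on an edge of $G$.

Every other edge constraint joins two neighbours of some hidden component, and we assign it to one such component. Suppose $C$ receives $q_C\ge1$ constraints. Its variables take values $(j,\beta)\in\{1,\dots,q_C\}\times\{0,1\}$, and zero-one factors on the edges of $C$ force them to agree. An edge between $C$ and $x\in\mathbf H$ has factor 0 exactly when constraint $j$ involves a bit of $x$ and that bit differs from $\beta$. Summing out $C$ then gives the number of its constraints that hold. Components that receive no constraint consist of free binary variables.

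The all-zero explanation has positive probability, so $\Pr(\mathbf e)>0$. Suppose $\phi$ is satisfiable. Then the most probable explanations are exactly those meeting all constraints. At most $\sum_e|W_e|\le t$ bits are constrained, so there are at least $\lceil|\Omega|/2^t\rceil=m$ such explanations. Every other explanation has rank greater than $m$. Hence an explanation of rank at most $m$ meets all constraints if and only if $\phi$ is satisfiable.

*Case 2: the flow lies in a hidden component $C$.* Make all variables outside $C$ binary, and let $x_0\in\mathbf H$ be a neighbour of $C$. Give each vertex of $C$ an additional flag bit. Use zero-one factors to require that:

- all flags equal $x_0$, and all edge constraints hold;
- a vertex with flag 0 has all bits 0;
- a vertex with flag 1 meets its vertex constraints.

Finally give $x_0=0$ the factor $1/2$. After summing out $C$, the value $x_0=0$ has weight $1/2$. The value $x_0=1$ has weight at least 1 if $\phi$ is satisfiable, and weight 0 otherwise. No other variable affects the posterior, and $m\le|\Omega|/2$. So an explanation of rank at most $m$ has $x_0=1$ if and only if $\phi$ is satisfiable. ∎

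**Corollary 2.** *Assume that for some $a>0$ and all large $r$, 3SAT with $r$ clauses requires circuits of size $2^{r^a}$. Let $\mathcal C$ be any class of pairs $(G,t)$. Consider networks with arbitrary cardinalities and $m\ge|\Omega|/2^t$, where $(G,t)\in\mathcal C$ and $G$ is the structure. An explanation of rank at most $m$ can be found in randomized quasi-polynomial time if and only if $w_I+w_t$ is bounded on $\mathcal C$ by a polynomial in $\log n$.*

*Proof.* Sufficiency is Theorem 1. Conversely, combine such an algorithm with Theorem 2, hard-wire the pair $(G,t)$, and fix the random bits after amplification. This gives circuits of size $2^{\mathrm{polylog}(n)}$ for formulas with $r=\Theta((w_I+w_t)/\log^2n)$ clauses. If the widths are not polylogarithmically bounded, this size is $2^{r^{o(1)}}$ for infinitely many $r$. ∎

### 3.4 On similar and dissimilar explanations

A sampler cannot concentrate on a small Hamming ball. It therefore avoids the neighbourhood of the MAP explanation without having to find it.

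**Corollary 3.** *Let $m\ge|\Omega|/2^t$ and $m\ge8k^2V_d$, where $k$ and $d$ are part of the input. In $k$ times the time of Theorem 1, and with probability at least $2/3$, we can find $k$ explanations of rank at most $m$ that are at distance at least $d$ from each other and from $\mathbf h^*$.*

*Proof.* Draw $k$ independent samples with $\gamma=1$. Each lies at distance less than $d$ from a fixed explanation with probability at most $2V_d/m\le1/(4k^2)$. There are $\binom k2+k\le k^2$ pairs to consider. ∎

For $k=1$ the condition on $m$ is optimal up to the constant 8. Indeed, if probability strictly decreases with distance from $\mathbf h^*$ and $m\le V_d$, no such explanation exists.

With $h$ binary explanation variables, Hoeffding's inequality shows that the condition holds for
$$d\le h/2-\sqrt{h(t+2\log k+3)}.$$
Any $k\ge2$ binary strings of length $h$ include two at distance at most $hk/(2k-2)$, by averaging over pairs. So the distance obtained is asymptotically optimal when $k\to\infty$ and $t+\log k=o(h)$.

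For constant $d$, as in [17], no condition relating $m$ and $d$ is needed.

**Corollary 4.** *Fix $d\ge1$ and let $m\ge|\Omega|/2^t$.*

1. *$d$-Dissimilar Partial MAP can be solved with probability at least $2/3$ in time $N^{O(w_I+(w_t+1)\log^2N)}$. The reduction of Theorem 2 applies to it whenever $m>V_d$.*
2. *For every $m$, a solution of $d$-Similar Partial MAP yields a MAP explanation in additional time $N^{O(w_I+1)}$.*

*Proof.* If $m\ge8V_d$, use Corollary 3 with $k=1$. Otherwise $m<8(nL)^d$. Since $|\mathbf H|\le\log|\Omega|\le t+\log m$, we then have
$$\mathrm{tw}(G_{\mathbf H})\le w_t+\log m=w_t+O(\log N).$$
Within the stated time we can sum out the hidden components, compute $\mathbf h^*$ by variable elimination, and list the best $\min\{|\Omega|,\max(m,V_d+1)\}$ explanations by Lawler's method [18]. The list reveals $\theta_m$. It also contains a best explanation at distance at least $d$ from $\mathbf h^*$, if there is one. Comparing the two scores solves the problem.

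If $m>V_d$, the answer $\emptyset$ is never correct. Every solution is then an explanation of rank at most $m$, as Theorem 2 requires.

For the second part, evaluate the polynomially many explanations within distance $d$ of the given solution. One of them is $\mathbf h^*$. ∎

For example, take networks with planar structure, $n$ binary explanation variables, no hidden variables, and $m=\lceil2^{\,n-\log^2n}\rceil$. Using the sampler of Corollary 1 in Corollary 3, we find in randomized polynomial time polynomially many explanations of rank at most $m$. They are at distance $n/2-O(\sqrt n\log n)$ from each other and from $\mathbf h^*$. Finding a single explanation within constant distance of $\mathbf h^*$ is $\mathsf{NP}$-hard, because MAP on these networks includes maximum independent set in planar graphs.

### 3.5 On verifying the rank

Verifying that an explanation is among the $m$ best was identified in [17] as a separate obstacle. With a small gap, it can be done within the same time bound.

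**Corollary 5.** *Fix $\gamma\in(0,1)$. Within the time of Theorem 1 we can distinguish, with high probability, explanations of rank at most $(1-\gamma)m$ from explanations of rank greater than $m$.*

*Proof.* Compare the given explanation with the outputs of a $\gamma$-sampler. In the first case an output is strictly more probable with probability at most $(1-\gamma)(1+\gamma)=1-\gamma^2$. In the second case every output is strictly more probable. ∎

## 4 Conclusion

For networks with arbitrary cardinalities, the difficulty of finding one of the $m$ best explanations is governed by the treewidth of the hidden part and by the treewidth of subgraphs on $\log(|\Omega|/m)$ explanation variables. The same parameters bound the cost of sampling from the $m$ best and, at any fixed distance, of finding a dissimilar explanation among them. Being a polytree is not enough: a star with a hidden centre and at least $t$ explanation variables as leaves has $w_t=t-1$.

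Three gaps remain. First, the general bounds differ by powers of $\log n$ in the exponent, so they characterize quasi-polynomial rather than polynomial time. Second, the lower bound uses polynomially many values per variable, and some structures may be easier when all variables are binary. Third, for unbounded $d$ and $k$, Corollary 3 guarantees a distance determined by $m$ and the cardinalities, while a particular network may admit a larger one.
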